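# Identification of Bi-directional Causal Effects in Mendelian Randomization after Unknown Selection on Both Traits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-directional Mendelian randomization (MR) can be cast as noisy independent component analysis, but selecting variants on their observed associations destroys the independence on which this approach rests. We ask what the selected variants still reveal when the selection rule is unknown. We allow arbitrary truncation together with any finite number of unknown weight functions of linear combinations of the z-scores. The effect distributions are nonparametric and may be sparse, bounded, or normal scale mixtures. With two traits, weighting on one trait leaves both causal effects identified. Weighting on each trait separately can only exchange the two standardised effects, and only under positive feedback. General linear selection can only rotate the two mixing directions rigidly. We give necessary and sufficient conditions for these ambiguities to occur. Generically, the first disappears with three traits and the second with four, and both numbers are sharp. Sampling error is essential: without it, general linear selection leaves the mixing matrix unidentified. For selection on the exposure, we also give an asymptotically normal estimator under finite normal mixtures.

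**Keywords:** Entire functions; Feedback systems; Independent component analysis; Instrument selection; Selection bias.

## 1 Introduction

MR analyses usually work with a small fraction of the variants in a genome-wide association study (GWAS). Variants are kept when they are strongly associated with the exposure, sometimes with added randomisation (Ma et al., 2023). Steiger-type filtering (Hemani et al., 2017) and focusing (Li and Ye, 2025) also use the association with the outcome. When variants are collected from published reports, the rule that produced the list may be unknown.

Mo and Zhao (2026) showed that two reciprocal causal effects are identified without valid instruments if the direct genetic effects on the two traits are independent and non-Gaussian. Their argument combines independent component analysis (ICA; Comon, 1994) with the stability rule of Lacerda et al. (2008). It uses unselected variants, and their Proposition 1 shows that selection generally makes the sources dependent. This leaves two possibilities. The selected data may leave the model but still determine the causal effects, or they may imitate a different causal system exactly.

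Several authors have studied identification under selection. Zhang et al. (2016) treated acyclic bivariate models in which selection depends only on the effect variable. Qiu et al. (2026) identified average treatment effects under deterministic or bounded selection for particular distribution classes. Dai et al. (2025) introduced the linear selection mechanisms on which ours are modelled, and derived rank constraints for Gaussian systems. None of these results covers feedback between non-Gaussian variables measured with error.

### 1.1 Our approach and contributions

The z-scores of a variant satisfy $x=As+\varepsilon$, with independent sources $s$ and standard normal noise. We multiply their density $p$ by unknown functions of unknown linear forms in $x$, and determine which other models can yield the same selected distribution.

Our main result is that, unless the columns of $A$ split into orthogonal groups, only one kind of alternative exists. Up to an exponential tilt, its density is proportional to $\exp(-\tau x^\top Jx/2)\,p(x)$. Here $J$ is a symmetric orthogonal matrix, and the columns of $A$ must be orthogonal for the indefinite form $J-\tau I$. The consequences are as follows.

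| Weights depend on | Two traits | Three traits | Four or more |
|---|---|---|---|
| One z-score | Both effects identified | Generically identified | Generically identified |
| Each z-score separately | Identified up to exchange | Generically identified | Generically identified |
| Any linear forms | Identified up to rotation | Ambiguous on an open set | Generically identified |

The proof extends $p$ to an entire function. Linear selection can alter its zeros only along hyperplanes, and we show that Gaussian noise prevents $p$ from vanishing on any such hyperplane. Eliminating functions of linear forms by differencing is the classical Darmois–Skitovich technique (Kagan et al., 1973). The idea of excluding flat zero sets and then applying Hadamard's theorem appears, for deconvolution, in Gassiat et al. (2022).

Section 2 sets out the model, and Section 3 gives the identification results. Section 4 treats estimation, Section 5 gives examples, and Section 6 concludes. Proofs are in the Supplementary Material.

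## 2 Summary-data model with selection

### 2.1 Marginal association model

We use the model of Mo and Zhao (2026) with non-overlapping samples. Let $\beta_{kl}$ be the effect of trait $l$ on trait $k$. Let $R$ be the linkage disequilibrium (LD) matrix and $\alpha_{rk}$ the direct genetic effects, independent across variants and traits. Fix a variant $j$ with standard errors $\sigma_{j1},\sigma_{j2}$. Its z-scores satisfy
$$
x=As+\varepsilon,\qquad \varepsilon\sim N(0,I),\qquad \varepsilon\perp\!\!\!\perp s, \tag{2.1}
$$
where, with $r_j=\sigma_{j2}/\sigma_{j1}$ and $\Delta=1-\beta_{12}\beta_{21}$,
$$
A=\begin{pmatrix}1&\theta_{12}\\ \theta_{21}&1\end{pmatrix},\quad
\theta_{12}=r_j\beta_{12},\quad \theta_{21}=\frac{\beta_{21}}{r_j},\quad
s_k=\frac{\sum_rR_{jr}\alpha_{rk}}{\Delta\,\sigma_{jk}}. \tag{2.2}
$$

**Assumption 1 (Stability).** $|\beta_{12}\beta_{21}|<1$.

Under Assumption 1, the unordered pair of lines spanned by the columns of $A$ determines both effects (Lacerda et al., 2008; Mo and Zhao, 2026).

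For $d\ge2$ traits, a *model* consists of an invertible matrix $A=(a_1,\dots,a_d)$ and a product law $\mu=\mu_1\otimes\dots\otimes\mu_d$ for $s$ in (2.1). We write $p$ for the density of $x$, and use tildes for a second model. We write $A\sim\tilde A$ if the matrices agree up to column scaling and permutation. We call $A$ *connected* if its columns cannot be split into two nonempty, mutually orthogonal groups. For two traits this means $\theta_{12}+\theta_{21}\ne0$.

**Assumption 2 (Effect distributions).** For each $k$, $\mu_k=N(0,v_k)*\nu_k$ with $v_k\ge0$, and one of the following holds:

(a) every $\nu_k$ has exactly one atom, of mass less than one;

(b) every $\nu_k$ has bounded, infinite support;

(c) every $\nu_k$ equals $\int N(0,\omega)\,\Pi_k(d\omega)$, where $\Pi_k\ne\delta_0$ has $0$ in its support.

Type (a) allows a spike of any size with an arbitrary continuous slab. Type (c) includes every non-Gaussian normal scale mixture, with $v_k$ the lower endpoint of its mixing law. No moments are required. Each type is preserved by finite weighted sums of independent variables, so it passes from the direct effects to the sources under any LD matrix.

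### 2.2 Selection rules

Given its z-scores, the variant is reported with probability
$$
w(x)=\mathbf 1\{x\in\mathcal C\}\prod_{m=1}^M w_m(\ell_m^\top x). \tag{2.3}
$$
Here $\mathcal C$ has positive Lebesgue measure, the $\ell_m$ are nonzero vectors, and the $w_m:\mathbb R\to(0,1]$ are measurable. All of these, and $M$, are unknown.

We call (2.3) a *linear* rule. It is *trait-wise* if every $\ell_m$ is a coordinate vector $e_k$, and *exposure-only* if every $\ell_m$ is $e_1$. In all three cases $\mathcal C$ is arbitrary, so hard thresholds on either trait are included.

Two models are *confusable* under a class of rules if $wp\propto\tilde w\tilde p$ almost everywhere for some $w,\tilde w$ in that class.

## 3 Identification

### 3.1 Zeros of the noisy density

For a real symmetric matrix $G$, define
$$
\mathcal L_G(\xi)=\int\exp(\xi^\top s-s^\top Gs/2)\,\mu(ds),\qquad \xi\in\mathbb C^d .
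$$
Call $G$ *admissible* if $\mathcal L_{G-\epsilon I}(0)<\infty$ for some $\epsilon>0$. In that case $\mathcal L_G$ is entire. With $\phi$ the standard normal density,
$$
p(x)=\phi(x)\,\mathcal L_{A^\top A}(A^\top x). \tag{3.1}
$$

A *flat* is a complex hyperplane $\{n^\top\xi=c\}$ with real normal $n\neq0$ and $c\in\mathbb C$. If $Ge_k$ is a multiple of $e_k$, then $\mathcal L_G$ has a factor depending only on $\xi_k$, whose zeros are flats.

We call $\mu$, or the model, *regular* if two conditions hold. First, no $\mu_k$ is Gaussian or degenerate. Second, for admissible $G$, the function $\mathcal L_G$ vanishes on a flat only if, for some $k$, both $n$ and $Ge_k$ are multiples of $e_k$.

**Proposition 1 (Regularity).** *Assumption 2 implies that $\mu$ is regular.*

### 3.2 Ambiguities created by selection

**Theorem 1 (Form of the ambiguity).** *Suppose two regular models are confusable under linear rules and $A$ is connected. Then there are $b\in\mathbb R^d$, $\tau\in[0,1)$ and a symmetric orthogonal matrix $J$ such that*
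$$
\tilde p(x)\propto\exp\!\big(b^\top x-\tau x^\top Jx/2\big)\,p(x),\qquad \tilde A\sim(I-\tau J)A. \tag{3.2}
$$
*If $\tau>0$, then $J\ne\pm I$, $\tilde A\not\sim A$, and*
$$
A^\top(J-\tau I)A=\operatorname{diag}(\lambda_1,\dots,\lambda_d) \tag{3.3}
$$
*for some $\lambda_1,\dots,\lambda_d$. Under trait-wise rules $\tau J$ is diagonal. Under exposure-only rules $\tau=0$.*

The next result decides which solutions of (3.3) occur.

**Theorem 2 (Attainability).** *Let $0<\tau<1$ and a symmetric orthogonal $J$ satisfy (3.3). A second model satisfying (3.2) for some $b$ exists if and only if, for every $k$:*

*(i) if $\lambda_k<0$, then $\mathbb E\exp\big\{\tfrac{\tau|\lambda_k|}{2(1-\tau^2)}s_k^2+cs_k\big\}<\infty$ for some real $c$;*

*(ii) if $\lambda_k>0$, then $N(0,\tau/\lambda_k)$ is a convolution factor of $\mu_k$.*

*The two models are then confusable under linear rules, and under trait-wise rules if $J$ is diagonal. If the first satisfies Assumption 2, the second can be chosen to satisfy it.*

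When $J\ne\pm I$, both signs occur among the $\lambda_k$. An ambiguity therefore needs one source with sub-Gaussian tails and another with a normal component. If either is lacking, a connected $A$ is identified among regular models under all linear rules. Spike-and-slab effects without a normal background are an example.

### 3.3 Identification of the causal matrix

**Theorem 3 (Two traits).** *Suppose two regular two-trait models satisfy Assumption 1 and are confusable.*

*(i) Under exposure-only rules, they have the same causal effects.*

*(ii) Under trait-wise rules, either they have the same causal effects, or $\theta_{12}\theta_{21}>0$ and*
$$(\tilde\theta_{12},\tilde\theta_{21})=(\theta_{21},\theta_{12}).$$

*(iii) Under linear rules, their pairs of mixing lines differ by a rotation. Equivalently,*
$$
\frac{|\tilde\theta_{12}+\tilde\theta_{21}|}{1-\tilde\theta_{12}\tilde\theta_{21}}=\frac{|\theta_{12}+\theta_{21}|}{1-\theta_{12}\theta_{21}}.
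$$

*Conversely, let a model satisfy Assumptions 1 and 2.*

*(iv) Suppose $0<\theta_{12}/\theta_{21}<1$, and put $\rho=(\theta_{21}-\theta_{12})/(2\theta_{12})$. The exchange in (ii) is attained if and only if $v_2\ge\rho/\Delta$ and $\mathbb E\exp(\rho\Delta s_1^2/2+cs_1)<\infty$ for some $c$.*

*(v) If $A$ is connected, $v_1,v_2>0$, and both sources are sub-Gaussian, then every sufficiently small rotation in (iii) is attained.*

Thus one-directional systems and negative feedback loops remain identified under every trait-wise rule. For positive feedback, the exchange gives $\tilde\beta_{21}=r_j^2\beta_{12}$, which cannot hold for two different values of $r_j$. The selected distributions at two variants with different standard-error ratios therefore identify both effects, even if the two variants have different rules.

### 3.4 More than two traits

**Theorem 4 (Generic identification).** *Outside a Lebesgue-null set of matrices $A$, confusable regular models have $\tilde A\sim A$. This holds under trait-wise rules when $d\ge3$, and under linear rules when $d\ge4$. For each smaller $d\ge2$, it fails on a nonempty open set of matrices, for suitable finite normal scale mixtures.*

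For $d\ge3$ this is identification of the mixing matrix. Passing to a cyclic causal graph involves the same choice of permutation as it does without selection.

## 4 Estimation and theoretical properties

Consider two traits. Let the direct effects on trait $k$ be i.i.d. from $\sum_{i=1}^{m_k}\pi_{ki}N(0,\omega_{ki})$, with $m_k\ge2$ known. Let $\eta$ collect $\beta=(\beta_{12},\beta_{21})$, the free weights and the variances.

**Assumption 3 (Sampling).**

(i) The parameter ranges over a compact set on which Assumption 1 holds, the weights are positive, and $0<\omega_{k1}<\dots<\omega_{km_k}$. The true value is interior.

(ii) There are $n$ i.i.d. LD blocks of bounded size. The design $\mathcal D$ of a block consists of its LD matrix and standard errors, the latter bounded away from zero and infinity. Given $\mathcal D$, each variant follows (2.1)–(2.2).

(iii) Given $(x_j,\mathcal D)$, variant $j$ is reported, together with $\mathcal D$, with an unknown probability $w_j(x_{j1},\mathcal D)$. The expected number reported is positive.

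Let $\hat\eta$ maximise the sum of $\log p_j(x_{j2}\mid x_{j1};\eta)$ over the reported variants. Let $u_j$ be the score of one term. With sums over the reported variants of one block, put
$$\mathcal I=\mathbb E\sum_ju_ju_j^\top,\qquad \mathcal V=\operatorname{Var}\sum_ju_j.$$

**Theorem 5 (Asymptotic distribution).** *Under Assumption 3, $\hat\beta\to\beta$ in probability. If $\beta\ne0$, then $\mathcal I$ is nonsingular and*
$$\sqrt n(\hat\eta-\eta)\xrightarrow{d}N(0,\mathcal I^{-1}\mathcal V\mathcal I^{-1}).$$

So the variants selected for one direction estimate both directions at the parametric rate.

## 5 Examples

**An exact exchange.** Take $(\theta_{12},\theta_{21})=(1/2,1)$. Let $s_1$ mix centred normals of variances $\{0,2\}$, and let $s_2$ mix variances $\{1,4\}$. The calculation in Section S1.4 shows that $e^{(x_1^2-x_2^2)/6}p(x)$ is proportional to a model density with effects $(1,1/2)$. Its sources mix the variances $\{1,10\}$ and $\{0,1\}$. Report the first system with probability $e^{-x_2^2/6}$ and the second with probability $e^{-x_1^2/6}$, within any common significance region. The selected distributions coincide.

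**Non-Gaussianity alone is not enough.** Take $(\theta_{12},\theta_{21})=(2,0)$ and $s_2=\pm1$ with equal probabilities. Let $s_1=u+N(0,1)$, where $\mathbb P(u=k)\propto e^{-k^2/8}$ on $\mathbb Z$. With $y=u+2s_2$,
$$
\frac{(y-2s_2)^2}8+\frac{(x_1-y)^2}4+\frac{x_1^2}4=\frac{(y-s_2)^2+s_2^2}4+\frac{(x_1-y/2)^2}2 .
$$
After selection with probability $e^{-x_1^2/4}$, therefore, $x_1=(y-s_2)/2+s_2/2+N(0,1)$ with independent terms. This is an unselected model with $\theta_{12}=1/2$. Both models satisfy the source conditions of Mo and Zhao (2026), so some further condition such as regularity is needed.

**Noise is essential.** Remove $\varepsilon$ from (2.1), and let the sources have bounded positive densities. Then $p$ is itself proportional to a linear rule. Any two such models are confusable, using $w\propto\tilde p$ and $\tilde w\propto p$. Even trait-wise rules confuse $f_1(x_1)f_2(x_2-\theta x_1)$ with $|\theta|f_1(x_2)f_2(x_2-\theta x_1)$ for $\theta\neq0$, and these have opposite causal directions.

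## 6 Discussion and conclusion

Selection removes the independence of the sources, but it removes little of the information that identifies the causal effects. Among regular models with a connected mixing matrix, Theorems 1 and 2 describe exactly what is lost.

The results concern selection that depends on a variant's own z-scores through (2.3). LD clumping also uses neighbouring associations, and need not have this form. We have not characterised all regular laws. Our estimator is parametric and covers selection on the exposure only. Its finite-sample behaviour, and the rates attainable with nonparametric sources, remain to be studied.

---

# Supplementary Material

## S1 Proofs of the theoretical results

Every model density is positive on $\mathbb R^d$ and extends to an entire function with $|p(x+iy)|\le p(x)e^{|y|^2/2}$.

We use the following consequence of Hadamard's factorisation theorem. If two nonzero entire functions of one variable have order at most two and the same zeros with multiplicity, their ratio is the exponential of a polynomial of degree at most two. In particular, if $\mu_k$ is neither Gaussian nor degenerate and $g>0$, then
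$$
M_{k,g}(\zeta)=\int e^{\zeta s-gs^2/2}\mu_k(ds)\quad\text{has a complex zero.} \tag{S1}
$$

### S1.1 A lemma on linear selection

**Lemma S1.** *Let $p,\tilde p$ be model densities. Suppose $h=\log(\tilde p/p)$ equals $\sum_{m=1}^Mh_m(\ell_m^\top x)$ on a set $E$ of positive measure, where $M\ge1$.*

*(i) If each $\ell_m$ is orthogonal to at least one of the real vectors $z_1,\dots,z_r$, then $\partial_{z_1}\cdots\partial_{z_r}h=0$ on $\mathbb R^d$.*

*(ii) Every irreducible hypersurface along which $p$ and $\tilde p$ vanish to different orders is a flat whose normal is one of the $\ell_m$.*

*(iii) If there is no such hypersurface, $h$ is a polynomial of degree at most two.*

*Proof.* (i) We may assume that $E$ has finite measure. Translation is continuous in $L^1$. So for small $t$, there is a set of $x$ of positive measure for which all the points $x+t\sum_{i\in S}z_i$, $S\subseteq\{1,\dots,r\}$, lie in $E$. The mixed difference of $h$ with steps $tz_1,\dots,tz_r$ vanishes on that set. It is real analytic, so it vanishes everywhere. Divide by $t^r$ and let $t\to0$.

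(ii) Near a generic point of such a hypersurface $Z$, write $\tilde p/p=\psi^kf$. Here $Z=\{\psi=0\}$ locally, $\nabla\psi\ne0$, $k\ne0$, and $f$ is holomorphic and nonvanishing. Choose any real $z_m\perp\ell_m$ for $m=1,\dots,M$. The derivatives of $h$ are meromorphic, so the identity in (i) extends to $\mathbb C^d$. Multiplying it by $\psi^M$ and restricting to $Z$ gives
$$k(-1)^{M-1}(M-1)!\prod_m\partial_{z_m}\psi=0.$$
The $z_m$ were arbitrary, so at each such point $\nabla\psi$ is parallel to some $\ell_m$. One $m$ serves on a relatively open piece of $Z$, and $\ell_m^\top x$ is locally constant there. By irreducibility, $Z$ is a flat with normal $\ell_m$.

(iii) The ratio $\tilde p/p$ is entire and zero-free, so $h$ is entire. By Hadamard's theorem, $h$ has degree at most two on every complex line through the origin. Its homogeneous terms of higher degree therefore vanish. ∎

Confusable models satisfy the hypothesis of the lemma, with the vectors $\ell_m$ of the two rules pooled.

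### S1.2 Proof of Proposition 1

In each case, the characteristic function of $\nu_k$ is not $O(e^{-\gamma t^2})$ for any $\gamma>0$. In (a) and (b), such decay would give $\nu_k$ an entire density. In (c), we use that any finite positive measure $\Pi$ on $[0,\infty)$ with $0$ in its support satisfies
$$
\int e^{-\omega t^2/2}\,\Pi(d\omega)\ge \Pi([0,2\gamma])\,e^{-\gamma t^2},\qquad \Pi([0,2\gamma])>0. \tag{S2}
$$
Hence $\mu_k$ is neither Gaussian nor degenerate, and $v_k$ is the largest variance of a normal convolution factor of $\mu_k$.

*Step 1: removing the normal parts.* Let $V=\operatorname{diag}(v_k)$ and let $G$ be admissible. Integrability forces $I+V^{1/2}GV^{1/2}\succ0$. Integrating out the normal parts gives
$$
\mathcal L^\mu_G(\xi)=e^{\text{quadratic}(\xi)}\,\mathcal L^\nu_{G'}\{(I+GV)^{-1}\xi\},\qquad G'=(I+GV)^{-1}G .
$$
The derivative of $G\mapsto G'$ is $X\mapsto(I+GV)^{-1}X(I+VG)^{-1}$, so the map is strictly increasing. Hence $G'$ is admissible for $\nu$.

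If $G'e_k=ge_k$, then $(1-gv_k)Ge_k=ge_k$. This forces $1-gv_k\neq0$, so $Ge_k$ is a multiple of $e_k$, and the change of variables preserves the normal $e_k$. We may therefore assume $\mu=\nu$.

*Step 2: reducing the normal.* Suppose $\mathcal L_G$ vanishes on a flat through $\xi^0$ with normal $n$. Let $S=\{k:n_k\ne0\}$. By Fubini's theorem, $G_{SS}$ is admissible for $\bigotimes_{k\in S}\nu_k$.

The flat contains $\xi^0+iy$ whenever $y_S\perp n_S$, with $y_{S^c}$ arbitrary. Fourier uniqueness in $y_{S^c}$, followed by continuity, gives
$$
\mathcal L_{G_{SS}}(\xi^0_S-G_{SS^c}s_{S^c}+iy_S)=0 \tag{S3}
$$
for all real $y_S\perp n_S$ and all $s_{S^c}$ in the support.

Suppose $S=\{k\}$. The function in (S3) is then a nonzero entire function of one variable. The support of each $\nu_l$ has an accumulation point, so $G_{kl}=0$ for $l\neq k$, as required.

It remains to exclude $|S|\ge2$. By (S3), we may discard the coordinates outside $S$ and assume that every $n_k\neq0$. Take the base point of the flat to be $\zeta e_1$. Then the complex measure
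$$m(ds)=\exp(\zeta s_1-s^\top Gs/2)\,\nu(ds)$$
has zero image under projection along $n$.

*Step 3: type (a).* Let $s^*$ be the atom of $\nu$. On the punctured line $\{s^*+tn:t\ne0\}$, the coordinate $s_1$ is determined by $s_2$ and is not an atom of $\nu_1$. This set is therefore $\nu$-null. So the image of $m$ has an atom of mass $m(\{s^*\})\ne0$, a contradiction.

*Step 4: type (b).* Put $g_k=(Gn)_k/n_k$ and $F=\operatorname{diag}(g_k)-G$. Then $Fn=0$, so $s^\top Fs$ depends only on the projection of $s$. Choose a real $y\perp n$ with no zero coordinate. For real $t$,
$$
\mathcal L_{G+zF}(\zeta e_1+ity)=0 \tag{S4}
$$
for every complex $z$ at which the integral converges absolutely.

For bounded laws we may take $z=1$. The left side is then a product of nonzero entire functions of $t$, a contradiction.

*Step 5: type (c).* By admissibility, (S4) holds for $|z|\le z_0$, for some $z_0\in(0,1)$. Write $\nu=\int N(0,D)\,\Pi(dD)$, with $D$ diagonal and $\Pi=\bigotimes\Pi_k$. Choose $\delta>0$ such that $\delta\|G+zF\|\le1/2$ for $|z|\le2$.

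Let $\Phi_t(z)$ be the contribution of $\{\max_kD_{kk}\le\delta\}$ to the left side of (S4). It is holomorphic on $|z|\le2$ and bounded there, uniformly in real $t$.

We bound the remaining contribution for $|z|\le z_0$. With $\xi=\zeta e_1+ity$, a single $D$ contributes
$$
\det(I+DG)^{-1/2}\det(I+zT_0F)^{-1/2}\exp(\xi^\top T_z\xi/2),\qquad T_z=(D^{-1}+G+zF)^{-1},
$$
where $T_z$ is defined by continuity for singular $D$. The first factor has $\Pi$-integral $\mathcal L_G(0)<\infty$.

Admissibility gives $0\preceq T_0\preceq I/\epsilon$ for almost every $D$. Reducing $z_0$, we may assume $\|zT_0^{1/2}FT_0^{1/2}\|\le1/3$. Then the second factor and $T_z$ are uniformly bounded. If $D_{kk}>\delta$, the Cauchy–Schwarz inequality gives
$$
\operatorname{Re}\,y^\top T_zy\ \ge\ \tfrac12\,y^\top T_0y\ \ge\ \frac{y_k^2}{2(\delta^{-1}+|G_{kk}|)}.
$$
The remaining contribution is thus $O(e^{-\gamma t^2})$ for some $\gamma>0$, uniformly in $|z|\le z_0$. By (S4), so is $\Phi_t(z)$. Hadamard's three-circles theorem, with radii $z_0,1,2$, gives $\Phi_t(1)=O(e^{-\gamma' t^2})$ for some $\gamma'>0$.

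Since $G+F$ is diagonal,
$$
\Phi_t(1)=f_1(\zeta+ity_1)\prod_{k\ge2}f_k(ity_k),\qquad f_k(u)=\int e^{\omega u^2/2}\,\Pi_k'(d\omega).
$$
Here $\Pi_k'$ is obtained by restricting $\Pi_k$ to $[0,\delta]$, weighting by $(1+g_k\omega)^{-1/2}$, and mapping by $\omega\mapsto\omega/(1+g_k\omega)$. It is a finite positive measure whose support is compact and contains $0$.

Applying (S2) for $k\ge2$, we find that $f_1$ has Gaussian decay on the line $\zeta+i\mathbb R$. Being even, it also has Gaussian decay on $-\zeta+i\mathbb R$, and it is bounded between these lines. Apply the Phragmén–Lindelöf principle on this strip to $f_1(u)e^{-\gamma''u^2}$, with $\gamma''>0$ small. It gives Gaussian decay on $i\mathbb R$, contradicting (S2). ∎

### S1.3 Proof of Theorem 1

*Step 1: the density ratio is Gaussian.* Since $A$ is connected, (3.1) and regularity show that $p$ vanishes on no flat.

Let $S$ index the columns of $\tilde A$ that are orthogonal to all the others. Let $p^\circ$ be the density of the second model with $\tilde s_k$ replaced by $0$ for $k\in S$. By (3.1), $\tilde p$ is $p^\circ$ times entire functions of $\tilde a_k^\top x$, $k\in S$.

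If $p^\circ$ vanished on a flat, so would $\tilde p$. By regularity, the flat would be $\{\tilde a_k^\top x=c\}$ for some $k\in S$. But $p^\circ/\phi$ depends only on the other coordinates of $\tilde A^\top x$, so it would vanish identically. Hence $p^\circ$ vanishes on no flat, and Lemma S1 gives
$$
p^\circ(x)\propto\exp(b^\top x-x^\top Qx/2)\,p(x)
$$
for a real symmetric $Q$. Both densities are integrable mixtures of normals with covariance $I$. Tonelli's theorem therefore gives $I+Q\succ0$ and $I-Q\succ0$.

*Step 2: a transform that separates the sources.* For $H\succ0$, let
$$\mathcal T(y)=\int e^{y^\top x-x^\top Hx/2}p(x)\,dx.$$
Put $P=(I+H)^{-1}$ and $\tilde P=(I+H-Q)^{-1}$. Evaluating the Gaussian integral in each model gives
$$
\mathcal T(y)\ \propto\ e^{y^\top Py/2}\mathcal L_{G}(A^\top Py)\ \propto\ e^{(y-b)^\top\tilde P(y-b)/2}\,\mathcal L^\circ_{\tilde G}\{\tilde A^\top\tilde P(y-b)\}.
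$$
Here $G=A^\top(I-P)A$, $\tilde G=\tilde A^\top(I-\tilde P)\tilde A$, and $\mathcal L^\circ$ refers to the sources of $p^\circ$. The matrix $\tilde G$ is admissible, because replacing $H$ by $H/2$ strictly decreases it and leaves $\mathcal T(b)$ finite.

Choose $H$ so that $P=I-\epsilon(AA^\top)^{-1}$, with $\epsilon>0$ small. Then $G=\epsilon I$, and $\mathcal L_G(\xi)=\prod_kM_{k,\epsilon}(\xi_k)$. By (S1), the zero set of $\mathcal T$ is a countable union of flats, among which each of the normals $Pa_1,\dots,Pa_d$ occurs.

Such a set is not invariant under all translations along a line. If $S$ were nonempty, the second expression for $\mathcal T$ would give this invariance. Hence $S=\emptyset$ and $p^\circ=\tilde p$.

Now apply regularity of $\tilde\mu$ to these $d$ families of flats. It shows that $\tilde G$ is diagonal and that $(\tilde P\tilde A)^{-1}PA$ is monomial, that is, a scaled permutation matrix. Letting $\epsilon\to0$, we find that $\tilde A^{-1}(I-Q)A$ is monomial and $\tilde A^\top\{I-(I-Q)^{-1}\}\tilde A$ is diagonal. Therefore
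$$
\tilde A\sim(I-Q)A,\qquad A^\top(Q-Q^2)A\ \text{ is diagonal}. \tag{S5}
$$

*Step 3: solving for $Q$.* Step 2 with the models interchanged gives $A\sim(I+Q)\tilde A$. So $A^{-1}(I-Q^2)A$ is monomial, and its eigenvalues are positive. Such a matrix is diagonal, because a cycle of length $r\ge2$ would contribute all the $r$th roots of a nonzero number.

Every $a_k$ is thus an eigenvector of $Q^2$. Non-orthogonal eigenvectors have the same eigenvalue, so connectedness gives $Q^2=\tau^2I$ with $0\le\tau<1$. Writing $Q=\tau J$, we obtain (3.2), and (S5) gives (3.3) when $\tau>0$.

Suppose $\tau>0$. Then $J\ne\pm I$, because $A^\top A$ is not diagonal. If $(I-\tau J)A\sim A$, the eigenvalue argument would make each $a_k$ an eigenvector of $J$. Connectedness would then force $J=\pm I$. Hence $\tilde A\not\sim A$.

Finally, apply Lemma S1(i). Under trait-wise rules, taking $(z_1,z_2)=(e_k,e_l)$ with $k\neq l$ gives $Q_{kl}=0$. Under exposure-only rules, taking $z_1=e_2$ gives $Qe_2=0$, and so $\tau=0$. ∎

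### S1.4 Proof of Theorem 2

Put
$$\Sigma=(I+\tau J)^{-1}=\frac{I-\tau J}{1-\tau^2},\qquad \bar A=\Sigma A,\qquad \kappa_k=\frac{\tau\lambda_k}{1-\tau^2}\ne0.$$
Since $I-\Sigma=\tau J\Sigma$, equation (3.3) gives
$$
A^\top(I-\Sigma)A=\operatorname{diag}(\kappa_k),\qquad \Sigma=I-\bar A\operatorname{diag}(\tau^2/\kappa_k)\bar A^\top . \tag{S6}
$$
Let $c=\bar A^\top b$, which ranges over $\mathbb R^d$, and let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. Completing the square gives
$$
e^{b^\top x-\tau x^\top Jx/2}\phi(x-As)\ \propto\ \phi_\Sigma(x-\bar As-\Sigma b)\prod_ke^{c_ks_k-\kappa_ks_k^2/2}.
$$
The function in (3.2) is therefore integrable exactly when each measure $e^{c_ks-\kappa_ks^2/2}\mu_k(ds)$ is finite. Such a $c$ exists exactly when (i) holds.

Let $\bar\mu_k$ be these measures after normalisation, with characteristic functions $\bar\varphi_k$. By (S6), we obtain a model with matrix $\bar A$ if and only if every $\bar\varphi_k(t)\exp\{\tau^2t^2/(2\kappa_k)\}$ is a characteristic function. This is automatic for $\kappa_k<0$. For $\kappa_k>0$, it says that $N(0,\tau^2/\kappa_k)$ is a factor of $\bar\mu_k$.

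Another completion of the square gives the following fact. An integrable tilt of $N(0,v)*\nu$ by $e^{cs-\kappa s^2/2}$ is proportional to $N\{0,v/(1+\kappa v)\}*\nu'$, where $\nu'$ is an affine image of an exponential-quadratic tilt of $\nu$. This map sends the variance $\tau/\lambda_k$ to $\tau^2/\kappa_k$, and the inverse tilt sends it back. This proves the equivalence with (ii).

The same fact shows that types (a) and (b) are preserved. For type (c), symmetry lets us take $c=0$ in (i), and then the type is also preserved. In each case (ii) means $v_k\ge\tau/\lambda_k$, so the new normal variance $v_k/(1+\kappa_kv_k)-\tau^2/\kappa_k$ is nonnegative.

Finally, write $\tilde p/p=\prod_mq_m(\ell_m^\top x)$, where the $\ell_m$ form an orthonormal eigenbasis of $J$. Take $w_m=\min(1,q_m)$ and $\tilde w_m=\min(1,1/q_m)$, with any common $\mathcal C$. Then $wp=\tilde w\tilde p$. ∎

### S1.5 Proof of Theorem 3

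Suppose first that one of the matrices is connected. The conclusions (i)–(iii) are symmetric in the two models, so let it be $A$. Theorem 1 gives (i), and we may assume $\tau>0$ in (ii) and (iii).

The matrix $J$ is a reflection. Taking $\tilde A=(I-\tau J)A$ and using $a_1^\top Ja_2=\tau a_1^\top a_2$, we get
$$
\tilde a_1^\top\tilde a_2=(1-\tau^2)\,a_1^\top a_2,\qquad \det\tilde A=(1-\tau^2)\det A .
$$
The angle between the columns is unchanged, which is (iii).

For (ii), write $\tau J=\operatorname{diag}(-t,t)$ with $0<|t|<1$. Equation (3.3) becomes
$$t=\frac{\theta_{21}-\theta_{12}}{\theta_{21}+\theta_{12}},$$
and $|t|<1$ means $\theta_{12}\theta_{21}>0$. Since $(1-t)/(1+t)=\theta_{12}/\theta_{21}$, the columns of $\operatorname{diag}(1+t,1-t)A$ are parallel to $(1,\theta_{12})^\top$ and $(\theta_{21},1)^\top$. This labelling is stable, which proves (ii).

Suppose next that both matrices have orthogonal columns. Then (iii) is immediate. By (3.1) and (S1), the zeros of $p$ are flats with normals $a_1$ and $a_2$, and both normals occur. The same holds for $\tilde p$. If the two orthogonal frames differed, Lemma S1(ii) would require four distinct directions among the $\ell_m$. Trait-wise rules have only two, so (i) and (ii) follow.

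For (iv), the only candidate is $J=\operatorname{diag}(-1,1)$ with $\tau=t$. Direct calculation gives
$$\lambda_1=-(1+\tau)\Delta,\qquad \lambda_2=(1-\tau)\Delta,\qquad \tau/(1-\tau)=\rho.$$
Theorems 1 and 2 now give the stated condition.

For (v), let $J$ range over reflections and put $\tau(J)=a_1^\top Ja_2/a_1^\top a_2$. When this is negative, replace $(J,\tau)$ by $(-J,-\tau)$. As a function of the angle of $J$, $\tau(J)$ is a nonzero sinusoid, so it has a simple zero $J_0$.

Near $J_0$ the $\lambda_k$ are bounded. They are also bounded away from zero, since $\lambda_1\lambda_2=-(1-\tau^2)(\det A)^2$. The conditions of Theorem 2 therefore hold near $J_0$. Because $J_0a_1\perp a_2$, the vector $J_0a_1$ is not parallel to $a_1$. So the direction of $a_1-\tau(J)Ja_1$ covers a neighbourhood of the direction of $a_1$. ∎

### S1.6 Proof of Theorem 4

Disconnected matrices form a null set. For fixed $(J,\tau)$, the map $A\mapsto A^\top(J-\tau I)A$ is a submersion from invertible to symmetric matrices. Hence (3.3) defines a submanifold of codimension $d(d-1)/2$ in the space of triples $(A,J,\tau)$.

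The pairs $(J,\tau)$ form finitely many manifolds of dimension at most $\lfloor d^2/4\rfloor+1$. For diagonal $J$ the dimension is one. The projection of the solution set onto $A$ is null whenever this dimension is less than $d(d-1)/2$. This holds for $d\ge4$ and $d\ge3$, respectively, and Theorem 1 applies.

For sharpness, any solution of (3.3) with $0<\tau<1$ is attained by suitable two-component normal scale mixtures. Take small variances where $\lambda_k<0$ and large ones where $\lambda_k>0$. For $d=2$, Section S1.5 supplies solutions on an open set.

For $d=3$, suppose $A^\top A-ff^\top$ is diagonal and $1<\|A^{-\top}f\|^2<2$. Put
$$u=\frac{A^{-\top}f}{\|A^{-\top}f\|},\qquad J=2uu^\top-I,\qquad \tau=\frac2{\|A^{-\top}f\|^{2}}-1.$$
Then $A^\top(J-\tau I)A=(1+\tau)(ff^\top-A^\top A)$ is diagonal.

One instance is $f=(1,1,1)^\top$ with $A^\top A=ff^\top+\operatorname{diag}(-1/6,1,1)\succ0$, for which $\|A^{-\top}f\|^2=4/3$. Three positive off-diagonal entries determine a positive $f$ continuously. The construction therefore works for all nearby $A$. ∎

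### S1.7 Proof of Theorem 5

The log conditional densities and their first three derivatives in $\eta$ are bounded by a polynomial in $x$, uniformly in the parameter and design. Selection does not change the law of $x_{j2}$ given $(x_{j1},\mathcal D)$. So the scores have mean zero, and the expected Hessian is $-\mathcal I$. By standard M-estimation theory (van der Vaart, 1998, Theorems 5.14 and 5.41), it suffices to identify the maximisers of the expected criterion and to show that $\mathcal I$ is nonsingular.

*Identification.* Let $\tilde\eta$ be a maximiser. For some variant and design, its conditional density equals the true one on a set of $x_1$ of positive measure. The two models are then confusable under exposure-only rules. Proposition 1 and Theorem 3 give $\tilde\beta=\beta$.

Now let $\beta\ne0$. By Lemma S1(i), $h=\log(\tilde p/p)$ depends only on $x_1$. If $A$ is connected, $h$ is affine by Theorem 1. Otherwise $a_1\perp a_2$ and $\theta_{12}\ne0$. Both densities then factorise, so $0=\partial_{a_1}\partial_{a_2}h=\theta_{12}h''$, and $h$ is again affine. Since $h$ is even, $\tilde p=p$.

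Let $V_k$ and $W_k$ be the random variances of $s_k$ and of a direct effect. The laws of $V_k$ agree in the two models, and
$$
\operatorname{cum}_m(V_k)=(\Delta\sigma_{jk})^{-2m}\sum_rR_{jr}^{2m}\,\operatorname{cum}_m(W_k). \tag{S7}
$$
The laws of the bounded variables $W_k$ therefore agree, so $\tilde\eta=\eta$.

*Nonsingularity.* Let dots denote derivatives along a null vector of $\mathcal I$. For some variant and design, analyticity gives $\dot p(x)=q(x_1)p(x)$ for all $x$ and some function $q$.

Let $v_{1i}$ and $v_{2l}$ be the distinct values of $V_1$ and $V_2$; there are at least two of each. Put $C_{il}=I+v_{1i}a_1a_1^\top+v_{2l}a_2a_2^\top$. Then
$$
p=\sum_{i,l}\varpi_{il}\phi_{C_{il}},\qquad \dot p=\sum_{i,l}\varpi_{il}P_{il}\phi_{C_{il}},\qquad P_{il}(x)=\text{const}_{il}+\tfrac12x^\top C_{il}^{-1}\dot C_{il}C_{il}^{-1}x ,
$$
with $\varpi_{il}>0$. When several configurations of direct-effect variances give the same $C_{il}$, the matrix $\dot C_{il}$ is their weighted average derivative.

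Let $n_1=(1,-\theta_{12})^\top\perp a_2$ and $n_2=(-\theta_{21},1)^\top\perp a_1$. Define
$$
\chi_{il}=(n_1^\top C_{il}e_1)(n_2^\top C_{il}e_1)=(1+\Delta v_{1i})(\Delta\theta_{12}v_{2l}-\theta_{21}).
$$
Since $\beta\ne0$, some $\chi_{il}$ is nonzero. Fix that pair.

Suppose another component had a precision matrix differing from $C_{il}^{-1}$ only in entry $(1,1)$. By the Sherman–Morrison formula, the two covariances would differ by a nonzero multiple of $C_{il}e_1e_1^\top C_{il}$. But $n_1^\top Cn_2$ is the same for all components, so this would force $\chi_{il}=0$.

For fixed $x_1\ne0$, the chosen component thus has an exponent in $x_2$ that differs from every other by a nonconstant polynomial. Exponentials of polynomials with nonconstant differences are linearly independent over polynomials. Hence $q(x_1)=P_{il}(x)$, and so $q=c_0+cx_1^2/2$ for constants $c_0,c$.

The same independence, now in both variables, gives $P_{il}=q$ for all $i,l$. Therefore $\dot C_{il}=cC_{il}e_1e_1^\top C_{il}$. Multiplying by $n_1^\top$ on the left and $n_2$ on the right yields
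$$
\Delta(v_{1i}\dot\theta_{21}+v_{2l}\dot\theta_{12})=c\,\chi_{il}\qquad\text{for all }i,l.
$$
Both sides are affine in each of $v_{1i}$ and $v_{2l}$, so their coefficients agree. The constant and product terms give $c\theta_{21}=c\theta_{12}=0$, whence $c=0$. The linear terms then give $\dot\beta=0$.

Now $\dot p=c_0p$ integrates to zero, so $\dot p=0$. By (S7), all cumulants of $W_k$ have zero derivative, and hence so does $\sum_i\pi_{ki}e^{t\omega_{ki}}$. The functions $e^{t\omega_{ki}}$ and $te^{t\omega_{ki}}$ are linearly independent, so $\dot\eta=0$. ∎
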